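\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\slope}{\operatorname{slope}}

\title{The Sample Cost of Avoiding Goodhart's Law\\ under a Projected-Angle Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a proxy reward lies within a known \emph{projected angle} $\theta$ of the true reward, then the early stopping rule of \citet{karwowski} provably avoids Goodharting. The rule assumes exact knowledge of the dynamics. We determine how much data its guarantee costs in finite MDPs with bounded rewards and a bounded number of actions, when the discount, $\theta$ and a small accuracy are fixed. First, finding a near-best safe improvement takes $\Theta(|S|^2)$ simulator samples, whereas maximising the proxy takes only $\tilde O(|S|)$. In our hard environments, early stopping with known dynamics raises both returns by a constant, yet \emph{every} learner with $o(|S|^2)$ samples loses, up to $o(1)$, at least as much true return as it gains in proxy return. We then consider rewards whose projections are non-degenerate. Checking the stopping rule for one step of constant gain takes $\tilde\Theta(|S|^{3/2})$ samples. Finally, estimating the angle takes $\tilde\Theta(|S|^{1/2})$ evaluations of the true reward, even with known dynamics. The last two lower bounds embed the Forrelation problem in an MDP with a single consequential decision per episode.
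\end{abstract}

\section{Introduction}

Reward functions in reinforcement learning (RL) are usually proxies, and optimising a proxy too hard can make the true objective worse. \citet{karwowski} explain this instance of \emph{Goodhart's law} through the geometry of occupancy measures, and derive a remedy. Given a bound $\theta$ on the projected angle between the proxy and the true reward, one follows steepest ascent until its slope falls below $\sin\theta$. No reward compatible with the bound decreases along the way.

The angle and the slope both depend on the transition function, which a learner seldom knows. For large environments, \citet[Section 6]{karwowski} suggest approximating occupancy measures by rollouts, and estimating $\theta$ from expert evaluations of the true reward. This raises three questions. \emph{How much experience does it take to improve a policy safely? How much does it take to check a single step? How many expert evaluations does it take to measure the angle?}

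In this paper, we answer all three with upper and lower bounds that match in their dependence on the number of states, exactly for the first question and up to logarithms for the others (Table~\ref{tab}). The lower bounds hold for adaptive, randomised algorithms with unlimited computation, at every fixed discount factor. They therefore constrain every method that offers the same guarantee as early stopping. In particular, no such method can match both the gains of early stopping and the sample efficiency of ordinary RL.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Task & Query & Lower bound & Upper bound\\
\midrule
Find a near-best safe policy & transition & $\Omega(|S|^2)$ & $O(|S|^2)$\\
Check the stopping rule & transition & $\Omega(|S|^{3/2}/\log^2|S|)$ & $O(|S|^{3/2})$\\
Estimate the angle, dynamics known & true reward & $\Omega(|S|^{1/2}/\log^2|S|)$ & $O(|S|^{1/2})$\\
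\bottomrule
\end{tabular}
\caption{Our results, for bounded rewards and fixed $|A|$, discount, $\theta$ and small accuracy. The last two rows concern regular rewards (Definition~\ref{def:reg}), and the second concerns steps of constant proxy gain.}
\label{tab}
\end{table}

\subsection{Related Work}

The projected angle belongs to the family of STARC metrics \citep{starc}, which compare rewards after removing potential shaping \citep{ng}. \citet{starc} note that some of these metrics can be computed from sampled transitions, using a canonicalisation based on value functions. The stopping rule needs the orthogonal canonicalisation instead, and this is the one whose cost we study. We know of no earlier lower bound for any task in Table~\ref{tab}.

Penalties on occupancy measures also arise from norm-bounded reward uncertainty \citep{gadot} and from proxies that are correlated with the true reward under a reference policy \citep{laidlaw}. For the latter model, \citet{liu} give a max-min algorithm with finite-sample guarantees. \citet{li} prove minimax bounds for learning from imperfect process rewards under unknown dynamics. In contrast to these works, our difficulty comes from the way the \emph{set of shaping terms} depends on the dynamics.

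With a simulator, $\tilde O(|S||A|)$ samples suffice for ordinary MDPs \citep{azar}, for MDPs with a constraint \citep{vaswani}, and for standard rectangular robust MDPs \citep{shi}, when the other parameters are fixed. Reward-free exploration has a quadratic lower bound \citep{jin}, which comes from having to learn dense transition rows. Our quadratic bound has a different cause. Each row in our construction has at most two known successors, and near-optimal policies for all bounded rewards can be found with no samples at all.

Several of our tools come from elsewhere. \citet{kong} estimate regression residuals from about $\sqrt{d}$ labels in dimension $d$, and our simplest upper bound uses the same kind of quadratic statistic. Cancelling noise with two independent estimates of a design matrix is the idea behind split-sample instruments \citep{angrist}. \citet{aaronson} prove a square-root lower bound for Forrelation. We need a version for very noisy queries, and prove it by the interpolation method of \citet{raz} and \citet{wu}; related bounds for noisy decision trees are due to \citet{girish}. Writing a circuit as a sparse linear system follows \citet{hhl}. What is new is that these problems can be realised by the shaping terms of an MDP at a fixed discount.

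\section{Preliminaries}

An \emph{environment} consists of finite sets $S$ and $A$ with $|A|\ge2$, a transition function $\tau$, an initial distribution $\mu$ and a discount $\gamma\in(0,1)$. We assume that every state is reachable. A \emph{reward} is a vector in $\RR^{S\times A}$. Throughout,
\[
N=|S||A|,\qquad H=\frac1{1-\gamma},\qquad \omega=\frac{\gamma^2}{2(1-\gamma)^2},
\]
and $\|\cdot\|$ is the Euclidean norm or its operator norm. We normalise the \emph{occupancy measure} $\eta^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\,\PP(s_t=s,a_t=a)$ to have mass one, which changes no angles. Optimisation starts at the uniform policy $\pi_0$. We write $d^\pi=\eta^\pi-\eta^{\pi_0}$, and call $\Delta_R(\pi)=R\cdot d^\pi$ the \emph{gain} of $\pi$.

\subsection{Angles and Safe Policies}

Let $P$ be the $N\times|S|$ transition matrix, and let $(D\phi)(s,a)=\phi(s)-\gamma(P\phi)(s,a)$. The vectors $D\phi$ are the \emph{shaping terms}. The occupancy measures form the polytope $\{\eta\ge0: D^\top\eta=(1-\gamma)\mu\}$ \citep{puterman}. Since $\eta^{\pi_0}>0$, its directions span $\ker D^\top$. The orthogonal projection $M$ onto this space satisfies
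\begin{equation}\label{eq:dist}
\|MR\|=\min_\phi\|R-D\phi\|.
\end{equation}
The \emph{projected angle} $\arg(R_0,R_1)$ is the angle between $MR_0$ and $MR_1$. Fix a proxy $R_1$ with $MR_1\neq0$ and an angle $\theta\in(0,\pi/2)$. The \emph{slope} of a step between two policies with distinct occupancy measures is
\[
\slope(\pi_A,\pi_B)=\frac{R_1\cdot(\eta^{\pi_B}-\eta^{\pi_A})}{\|MR_1\|\,\|\eta^{\pi_B}-\eta^{\pi_A}\|}.
\]
By \citet[Theorem 1]{karwowski}, some reward within angle $\theta$ of $R_1$ decreases over this step if and only if its slope is below $\sin\theta$. By \emph{early stopping} we mean steepest ascent of $R_1$ in the occupancy polytope, started at $\pi_0$ and halted before the first such step, as in their Corollary~1.

\begin{definition}[Safety and margin]
A policy $\pi$ is \emph{safe} if $\Delta_R(\pi)\ge0$ whenever $\arg(R,R_1)\le\theta$. Its \emph{margin} is
\[
G(\pi)=\Delta_{R_1}(\pi)-\sin\theta\,\|MR_1\|\,\|d^\pi\|.
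\]
\end{definition}

Thus $\pi$ is safe if and only if $G(\pi)\ge0$. The margin is the smallest gain over the rewards with $\|M(R-R_1)\|\le\sin\theta\|MR_1\|$, whose positive multiples are exactly the rewards within angle $\theta$. Safety constrains only the final policy, so our lower bound also covers methods that keep the true return monotone throughout training.

\subsection{Quantifying the Cost}

An algorithm knows $S,A,\mu,\gamma,\theta$ and $R_1$. A \emph{transition query} names any pair $(s,a)$ and receives a fresh sample from $\tau(s,a)$. Rollouts can be simulated at one query per step. A \emph{reward query} names a pair and receives the exact value $R_0(s,a)$ of the true reward. Algorithms must succeed with probability at least $0.9$. When estimating angles, we exclude rewards that consist almost entirely of shaping.

\begin{definition}[Regular rewards]\label{def:reg}
A reward $R$ is \emph{$\kappa$-regular} if $\|R\|_\infty\le1$ and $\|MR\|\ge\kappa\sqrt N$.
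\end{definition}

Proofs of all our results appear in Appendix~\ref{app}.

\section{Safe Improvement Takes Quadratically Many Samples}\label{sec:quad}

We first exhibit environments in which early stopping works well, but in which no learner can imitate it cheaply.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $\theta\in(0,\pi/2)$ and $n>16/(\omega\theta^2)$. There is a finite family of environments with $2n+2$ states, two actions and a common proxy with $\|R_1\|_\infty=1$. Each has a true reward with $\|R_0\|_\infty=3$ and $\arg(R_0,R_1)\le\theta$, and the following hold.
\begin{enumerate}
\item[(i)] In each environment, early stopping with known dynamics returns a policy $\pi$ with
\[
\Delta_{R_1}(\pi)\ge\tfrac{1-\gamma}2,\qquad \Delta_{R_0}(\pi)\ge\tfrac{1-\gamma}4,\qquad G(\pi)\ge\tfrac{(1-\gamma)(1-\sin\theta)}2 .
\]
\item[(ii)] If a learner makes at most $T$ transition queries to a uniformly random member of the family and returns $\hat\pi$, then for every $\alpha>0$,
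\[
\PP\big[\Delta_{R_0}(\hat\pi)\ge-\Delta_{R_1}(\hat\pi)+(1-\gamma)\alpha\big]\le\frac8{\alpha^2}\left(\frac1n+\frac{16\,T}{\omega\theta^2n^2}\right).
\]
\end{enumerate}
\end{theorem}

A learner with $o(n^2)$ samples must therefore either make vanishing progress on the proxy, or pay for its progress with true return. It does not help to reveal the stopping threshold $\sin\theta\|MR_1\|$, since this is the same throughout the family. The next result shows that the exponent cannot be raised, even with dense transitions.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1]$ there is an algorithm that makes $O(H^2N^2/\varepsilon^2)$ transition queries and, for every environment and every proxy with $\|R_1\|_\infty\le1$, returns with probability at least $0.9$ a safe policy $\hat\pi$ with $G(\hat\pi)\ge\max_\pi G(\pi)-\varepsilon$.
\end{theorem}

The algorithm builds an empirical model, with extra samples at the pairs that $\pi_0$ visits often. It maximises the margin in that model, which is a second-order cone programme, and keeps $\pi_0$ if the optimum is small.

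\begin{corollary}\label{cor}
Fix $\gamma$, $\theta$ and $0<\varepsilon\le(1-\gamma)(1-\sin\theta)/4$. With two actions and $\|R_1\|_\infty\le1$, finding a safe policy whose margin is within $\varepsilon$ of the best takes $\Theta(|S|^2)$ transition queries in the worst case.
\end{corollary}

\section{Explaining the Cost}\label{sec:explain}

All our lower bounds use one construction. Let $C$ be a $k\times h$ matrix whose rows have $\ell_1$-norm below one, and choose $q_{ij}>|C_{ij}|$ with $\sum_jq_{ij}=1$. The environment $\mathcal M_C$ has actions $a=\pm1$, \emph{decision states} $s_1,\dots,s_k$ on which $\mu$ is uniform, and absorbing \emph{outcome states} $o_1^\pm,\dots,o_h^\pm$. Its transitions are
\[
\tau(o_j^\pm\mid s_i,a)=\tfrac12(q_{ij}\pm aC_{ij}).
\]
For $y\in\RR^k$, let $R_y(s_i,a)=ay_i$, with zero reward at outcome states. For a policy $\pi$, let $x_i=\pi(+1|s_i)-\pi(-1|s_i)$.

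\begin{proposition}\label{prop}
In $\mathcal M_C$, we have $\Delta_{R_y}(\pi)=(1-\gamma)\,y\cdot x/k$ and
\[
MR_y\cdot MR_{y'}=2\,y^\top(I+\omega CC^\top)^{-1}y'.
\]
\end{proposition}

The gains do not depend on $C$, but the angles do. Moreover, a column of $C$ with entries of order $k^{-1/2}$ is enough to change them by a constant. To see why, place potentials of order $\pm\theta\sqrt k$ on two outcome states. At those states this costs only about a $\theta$ fraction of the norm of the proxy. At a decision state whose transitions have bias $1/(\theta\sqrt k)$, however, it shifts the reward by a constant. The angle bound therefore says very little about the average reward over the biased states, and a safe policy has to know which states these are. Detecting one bias takes about $\theta^2k$ samples, and there are $k$ states to examine. This is the source of Theorem~\ref{thm:lower}.

\section{Checking the Stopping Rule}\label{sec:check}

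Suppose now that someone proposes a step, and we only have to decide whether to take it. This is easier than finding a safe step, but still polynomially harder than maximising the proxy.

\begin{theorem}\label{thm:check}
\leavevmode
\begin{enumerate}
\item[(i)] For any given reward $R$ and $\varepsilon\in(0,1]$, one can estimate $\|MR\|^2$ to within $\varepsilon\|R\|^2$ from $O(H^3N^{3/2}/\varepsilon^2)$ transition queries. Hence, for fixed $\gamma,\kappa,\varepsilon$, $O(N^{3/2})$ queries suffice to estimate to within $\varepsilon$ the angle between two given $\kappa$-regular rewards, or the slope of a given step that gains at least $\kappa$ under a $\kappa$-regular proxy.
\item[(ii)] For each $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4]$ there is $\kappa>0$ such that, with two actions and for infinitely many $|S|$, both of the following require $\Omega(|S|^{3/2}/\log^2|S|)$ transition queries: distinguishing angle at most $\varepsilon$ from angle at least $\pi/2-\varepsilon$ for two such rewards, and distinguishing slope at least $\cos\varepsilon$ from slope at most $\sin\varepsilon$ for such a step.
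\end{enumerate}
\end{theorem}

Part (ii) is not about borderline steps. It is hard to tell a step that is safe for almost every $\theta$ from one that is unsafe for almost every $\theta$. Nor is the difficulty in the occupancy measures, for which $O(N)$ rollouts suffice. It lies entirely in the normalising factor $\|MR_1\|$.

\subsection{Estimating the Angle from Expert Evaluations}

Finally, suppose that the dynamics are known and that $\theta$ has to be measured.

\begin{theorem}\label{thm:expert}
Suppose that $\tau$ is known and that $R_0,R_1$ are $\kappa$-regular.
\begin{enumerate}
\item[(i)] For fixed $\kappa,\varepsilon>0$, one can estimate $\arg(R_0,R_1)$ to within $\varepsilon$ from $O(\sqrt N)$ reward queries.
\item[(ii)] For each $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4]$ there is $\kappa>0$ such that, with two actions and for infinitely many $|S|$, distinguishing angle at most $\varepsilon$ from angle at least $\pi/2-\varepsilon$ requires $\Omega(|S|^{1/2}/\log^2|S|)$ reward queries.
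\end{enumerate}
\end{theorem}

The two lower bounds are closely linked. The columns of $C$ can encode the gates of a fast Walsh--Hadamard transform $W$. A reward that lists a vector $z$ at the input and $-Wz$ at the output is then almost a shaping term, whereas one that lists $z$ and $+Wz$ is far from being one. Telling these apart takes nearly $|S|^{1/2}$ queries, which gives Theorem~\ref{thm:expert}. For Theorem~\ref{thm:check}, we hide the same vector in transition biases of order $|S|^{-1/2}$, which multiplies the cost by $|S|$.

\section{Discussion}

\paragraph{Key assumptions:} Our lower bounds are worst-case statements about the projected angle. They do not apply automatically to other STARC metrics, because the equivalence constants between such metrics depend on the environment. The two lower bounds on transition queries use states that receive weak, action-dependent traffic from many others.

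\paragraph{Significance and implications:} The guarantee of early stopping can be obtained from samples, but in general only at quadratic cost, whichever optimiser is used. Also, the true return of a single policy can be estimated from $O(\varepsilon^{-2})$ reward queries along rollouts. By Theorem~\ref{thm:expert}, certifying that policy through an estimate of $\theta$ can be polynomially more expensive than evaluating it directly.

\paragraph{Limitations and future work:} We have matched only the dependence on $|S|$. The optimal dependence on $|A|$, $H$, $\theta$ and $\varepsilon$ is open, as are the logarithmic gaps in Theorems~\ref{thm:check} and~\ref{thm:expert}. It would also be useful to identify conditions on the dynamics under which safe improvement has linear cost.

\appendix
\section{Proofs}\label{app}

We use three standard facts. A centred sub-Gaussian variable $X$ with variance proxy $v$ satisfies $\EE e^{X^2/(4v)}\le\sqrt2$. The empirical distribution of $m$ independent draws has expected squared Euclidean error at most $1/m$. A draw from $\eta^\pi$ is obtained from a rollout of geometric length, using at most $H$ queries in expectation. Aborting an algorithm at $100$ times its expected cost gives a fixed budget and adds at most $0.01$ to its failure probability.

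\subsection{Proof of Proposition~\ref{prop}}

We have $\eta^\pi(s_i,a)=(1-\gamma)(1+ax_i)/(2k)$, which gives the formula for the gain. The equations $D^\top d=0$ say at decision states that $d(s_i,a)=av_i$ for some $v\in\RR^k$. At outcome states they say that $(1-\gamma)\sum_ad(o_j^\pm,a)=\pm\gamma(C^\top v)_j$. Hence $\ker D^\top$ is parametrised by $(v,w)\in\RR^k\times\RR^{2h}$, with
\[
d(s_i,a)=av_i,\qquad d(o_j^\pm,a)=\pm\sqrt{\omega/2}\,(C^\top v)_j+aw_j^\pm .
\]
In these coordinates, $R_y\cdot d=2y\cdot v$ and $\|d\|^2=2(\|v\|^2+\omega\|C^\top v\|^2+\|w\|^2)$. The projection $MR_y$ maximises $2R_y\cdot d-\|d\|^2$, so it has
\begin{equation}\label{eq:proj}
v=(I+\omega CC^\top)^{-1}y,\qquad w=0.
\end{equation}
Taking the inner product with $R_{y'}$ completes the proof. \qed

\medskip
Note that $d^\pi$ has $v=(1-\gamma)x/(2k)$. If $\pi$ is uniform at outcome states, then $w=0$, and all outcome coordinates of $\eta^\pi$ are positive.

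\subsection{Proof of Theorem~\ref{thm:lower}}

Arrange $k=2n$ decision states in $n$ pairs. The family is indexed by the vectors $t\in\{0,1\}^{2n}$ with exactly one $1$ in each pair. Put $c=\mathbf 1-t$ and
\[
\rho=\theta/4,\qquad b^2=\frac{\rho^{-2}-1}{\omega n}\le\frac{16}{\omega\theta^2n}<1 .
\]
Let $C$ be the single column $bt$, and let $R_1=R_{c+t}$ and $R_0=R_{c-3t}$. The matrix $(I+\omega CC^\top)^{-1}$ fixes $c$ and multiplies $t$ by $\rho^2$. By Proposition~\ref{prop}, $MR_c$ and $MR_t$ are orthogonal, with norms $\sqrt{2n}$ and $\rho\sqrt{2n}$. Hence $\arg(R_0,R_1)=\arctan\rho+\arctan3\rho\le\theta$.

(i) By \eqref{eq:proj}, the first segment of steepest ascent has $v\propto c+\rho^2t$ and $w=0$. Its slope is $1$, and it ends at the policy $\pi$ with $x=c+\rho^2t$. Every feasible direction $d$ at this point has $v_i\le0$ on the support of $c$. Thus
\[
R_1\cdot d\le R_t\cdot d\le\|MR_t\|\,\|d\|\le\rho\,\|MR_1\|\,\|d\|.
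\]
Since $\rho<\sin\theta$, early stopping returns $\pi$. Its gains are $\Delta_{R_1}=(1-\gamma)(1+\rho^2)/2$ and $\Delta_{R_0}=(1-\gamma)(1-3\rho^2)/2$, where $3\rho^2<1/2$. As $d^\pi$ is a positive multiple of $MR_1$, we have $G(\pi)=(1-\sin\theta)\Delta_{R_1}(\pi)$.

(ii) Let $x$ describe the learner's output. Then $\Delta_{R_0}+\Delta_{R_1}=(1-\gamma)(c-t)\cdot x/n$, so the event in question is $\mathcal E=\{(c-t)\cdot x\ge\alpha n\}$. Let $\PP$ be the joint law of $t$ and the learner's run. Let $\mathbb Q$ be the same law when queries are answered as if $b=0$.

Under $\mathbb Q$, $x$ is independent of $t$. Given $x$, the variable $(c-t)\cdot x$ is a sum of $n$ independent signs with coefficients of size at most $2$. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le e^{-\alpha^2n/8}$. A coin with probabilities $(1\pm b)/2$ has divergence at most $b^2$ from a fair coin, so the chain rule gives $\mathrm{KL}(\PP\|\mathbb Q)\le Tb^2$. By data processing, $\mathrm{KL}(\PP\|\mathbb Q)\ge\PP(\mathcal E)\ln(1/\mathbb Q(\mathcal E))-\ln2$. Therefore $\PP(\mathcal E)\le8(1+Tb^2)/(\alpha^2n)$, as required. \qed

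\medskip
For every policy, the occupancy measure in these environments is within $\ell_1$-distance $b$ of its value at $b=0$. Planning at $b=0$ is thus near-optimal for every bounded reward, as claimed in the introduction.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\paragraph{Sampling.} Put $\beta=\varepsilon/50$ and $m=16H^2N/\beta^2$. Let $p$ be the empirical distribution of $100N$ draws from $\eta^{\pi_0}$. With probability at least $0.99$, $\|p-\eta^{\pi_0}\|\le N^{-1/2}$. Next, query each pair $i$ afresh $m_i=\lceil m(1+Np_i)\rceil$ times. This uses at most $3mN$ queries, and gives an empirical matrix $\hat P$. Hats will denote quantities in the empirical model, with $\|\hat MR_1\|$ defined by \eqref{eq:dist}.

Given $p$ and $f\in\{\pm1\}^S$, the variables $\sqrt{m_i}\,((\hat P-P)f)_i$ are independent and sub-Gaussian with variance proxy $1$. By Markov's inequality and a union bound,
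\begin{equation}\label{eq:event}
\sum_im_i\big((\hat P-P)f\big)_i^2\le16N
\end{equation}
holds for all such $f$, except with probability $2^{|S|}2^{N/2}e^{-4N}<0.01$. By convexity it then holds on all of $[-1,1]^S$. We assume both events from now on.

\paragraph{Occupancy measures.} Fix any $\pi$, and write $d=d^\pi$. Split $\eta^\pi$ as $p+(\eta^\pi-p)$. Using $m_i\ge mNp_i$ for the first part and $m_i\ge m$ for the second gives
\[
\Big(\sum_i(\eta_i^\pi)^2/m_i\Big)^{1/2}\le\frac{\|d\|+2N^{-1/2}}{\sqrt m}.
\]
Subtracting the flow equations of the two models gives $\|\hat\eta^\pi-\eta^\pi\|_1\le H\|(\hat P-P)^\top\eta^\pi\|_1$. By Cauchy--Schwarz and \eqref{eq:event}, this is at most $\beta(\|d\|+2N^{-1/2})$. Applying this to both $\pi$ and $\pi_0$, and using $\|d\|\le\sqrt2$, we get
\begin{equation}\label{eq:occ}
\|\hat d-d\|\le\|\hat d-d\|_1\le\beta\big(\|d\|+4N^{-1/2}\big)\le5\beta .
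\end{equation}

\paragraph{The threshold.} For any transition matrix, $\|\phi\|_\infty\le H\|D\phi\|_\infty$, as can be seen at a state that maximises $|\phi|$. The minimiser in \eqref{eq:dist} for $R_1$ thus has $\|\phi\|_\infty\le H(1+\|MR_1\|)$. By \eqref{eq:event}, $\|(\hat D-D)\phi\|\le\beta(1+\|MR_1\|)$. With $\lambda=\sin\theta\|MR_1\|$, it follows that $\hat\lambda\le\lambda+\beta(1+\lambda)$. The same holds with the models exchanged, so $|\hat\lambda-\lambda|\le\beta(1+\lambda)$.

\paragraph{The margin.} Let $g=\lambda\|d\|$ and $\hat g=\hat\lambda\|\hat d\|$. Since $\lambda\le\sqrt N$, \eqref{eq:occ} gives $\lambda\|\hat d-d\|\le\beta(g+4)$. Using $\|\hat d\|\le\sqrt2$ and $\beta\le1/8$,
\[
|\hat g-g|\le\beta(1+\lambda)\|\hat d\|+\beta(g+4)\le\beta(3g+6).
\]
Together with \eqref{eq:occ}, this gives $|\hat G(\pi)-G(\pi)|\le\beta(3g+11)$. If $G(\pi)\ge0$, then $g\le2$. If $\hat G(\pi)\ge0$, then $\hat g\le2$, and so $g\le4.4$. In either case,
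\[
|\hat G(\pi)-G(\pi)|\le25\beta=\varepsilon/2 .
\]
Both maxima are non-negative, so $\max\hat G\ge\max G-\varepsilon/2$. If $\max\hat G\ge\varepsilon/2$, return a maximiser of $\hat G$. Its true margin is at least $0$ and at least $\max G-\varepsilon$. Otherwise $\max G<\varepsilon$, and we return $\pi_0$. This proves Theorem~\ref{thm:upper}. \qed

\medskip
For Corollary~\ref{cor}, a successful output in the family of Theorem~\ref{thm:lower} has $\Delta_{R_0}\ge0$ and $\Delta_{R_1}\ge G\ge(1-\gamma)(1-\sin\theta)/4$. Part (ii) with $\alpha=(1-\sin\theta)/4$ forces $T=\Omega(n^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:check}(i)}

\paragraph{A change of basis.} Let $P_0$ be the state transition matrix of $\pi_0$, and let $B=D(I-\gamma P_0)^{-1}$. Then $\|MR\|$ is the distance from $R$ to the range of $B$. The average of $(Bu)(s,a)$ over $a$ is $u(s)$, so $\|Bu\|\ge\|u\|$.

For $i=(s,a)$, let $X$ be the last state of a geometric rollout of $\pi_0$ from $s$. Let $X'$ be the last state of such a rollout from a sample of $\tau(s,a)$. Then $\xi_i=H(\mathbf e_X-\gamma\mathbf e_{X'})$ is an unbiased estimate of row $i$ of $B$, where $\mathbf e_s$ denotes a standard basis vector. It has norm at most $2H$ and expected cost at most $2H$. Let $p$ be the average of the laws of $X$ and $X'$ over all $i$. Then
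\[
\sum_i\EE\,\xi_i\xi_i^\top\preceq4H^2N\operatorname{diag}(p).
\]
Estimate $p$ from $100N$ draws, and call a state \emph{heavy} if its empirical mass is at least $N^{-1/2}$. There are at most $\sqrt N$ heavy states. With probability at least $0.99$, every other state, which we call \emph{light}, has $p(s)\le2N^{-1/2}$. Let $\zeta$ be a small constant multiple of $\varepsilon$, and put $m=\lceil H^2\sqrt N/\zeta^2\rceil$. Form three independent estimates of $B$, each averaging $m$ fresh samples per row. The expected cost is $O(H^3N^{3/2}/\varepsilon^2)$.

\paragraph{Light columns.} Let $B'$ have the light columns of the first estimate and the heavy columns of $B$, and put $Z=B'-B$. The rows $Z_i$ are independent and centred, and $\|\EE Z^\top Z\|\le8H^2\sqrt N/m$. Each row averages $m$ independent centred vectors of norm at most $4H$, so $\EE\|Z_i\|^4\le3(4H)^4/m^2$. Since $\EE\|Z^\top Z-\EE Z^\top Z\|_F^2\le\sum_i\EE\|Z_i\|^4$, we obtain
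\[
\EE\|Z\|^2\le(8+16\sqrt3)H^2\sqrt N/m\le36\zeta^2 .
\]
With probability at least $0.99$, $\|Z\|\le60\zeta\le1/2$. We condition on such a first estimate. Then $\|B'u\|\ge\|u\|/2$, so the least-squares coefficients of $R$ for both $B$ and $B'$ have norm at most $2\|R\|$. The distances from $R$ to the two ranges therefore differ by at most $120\zeta\|R\|$.

\paragraph{Heavy columns.} Let $Q$ be the projection orthogonal to the light columns of $B'$, which is known. Let $V$ be $Q$ times the heavy columns of $B$. Since $\|Vu\|$ is the minimum of $\|B'\tilde u\|$ over extensions $\tilde u$ of $u$, we have $\|Vu\|\ge\|u\|/2$. Put $\Gamma=(V^\top V)^{-1/2}$ and $U=V\Gamma$. Then $\|\Gamma\|\le2$, $U^\top U=I$ and $QU=U$. The squared distance from $R$ to the range of $B'$ is $\|QR\|^2-\|U^\top R\|^2$.

Let $V_1,V_2$ be $Q$ times the heavy columns of the other two estimates. Our estimator is
\[
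\|QR\|^2-R^\top V_2\,(V_1^\top V_2)^{-1}V_1^\top R ,
\]
where the second term is omitted if no state is heavy. It is unchanged if each $V_j$ is replaced by $V_j\Gamma=U+QY_j$. Here $Y_1,Y_2$ are independent, with independent centred rows of mean squared norm at most $\nu=16\zeta^2/\sqrt N$. Expanding the squares gives
\[
\EE\|U^\top Y_j\|_F^2\le\nu\|U\|_F^2\le16\zeta^2,\qquad
\EE\|Y_1^\top QY_2\|_F^2\le\nu^2\|Q\|_F^2\le256\zeta^4,\qquad
\EE\|Y_j^\top QR\|^2\le\nu\|R\|^2 .
\]
By Markov's inequality, with probability at least $0.95$ we have $(V_1\Gamma)^\top V_2\Gamma=I+O(\zeta)$ and $(V_j\Gamma)^\top R=U^\top R+O(\zeta\|R\|)$ in norm. The inverse then exists, and the estimator equals $\|MR\|^2+O(\zeta)\|R\|^2$.

\paragraph{Angles and slopes.} Taking medians makes the failure probability any desired constant. Applying the estimator to $R_0$, $R_1$ and $R_0+R_1$ gives both projected norms and the inner product. For regular rewards these determine the angle to any fixed accuracy. For a step that gains at least $\kappa$, we have $\|\eta^{\pi_B}-\eta^{\pi_A}\|\ge\kappa/\sqrt N$. From $O(N/(\zeta\kappa)^2)$ rollouts we can estimate this difference with Euclidean error $\zeta\kappa/\sqrt N$. This gives both its norm and its gain to relative error $\zeta$, and hence the slope. \qed

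\subsection{Proof of Theorem~\ref{thm:expert}(i)}

Query $T$ independent uniform pairs $i_1,\dots,i_T$, and put $X=(N/T)\sum_tR_0(i_t)\mathbf e_{i_t}$. Its mean is $R_0$ and its covariance is at most $(N/T)I$. Let $X'$ be an independent copy. Then $X^\top MX'$ has mean $\|MR_0\|^2$ and variance at most $2N^2/T+N^3/T^2$. Also, $X^\top MR_1$ has mean $MR_0\cdot MR_1$ and variance at most $N^2/T$. By Chebyshev's inequality, $T=O(\sqrt N/\zeta+\zeta^{-2})$ gives both to within $\zeta N$. By regularity, a constant $\zeta$ suffices. \qed

\subsection{Two Lemmas on Forrelation}

Let $m=2^\ell$, and let $W$ be the orthogonal Walsh--Hadamard matrix, whose entries are $\pm m^{-1/2}$. For $\sigma=\pm1$ and $z\sim\mathcal N(0,I_m)$, put $Y=(z,\sigma Wz)\in\RR^{2m}$.

\begin{lemma}\label{lem:forr}
Suppose an algorithm makes at most $T$ adaptive queries, where query $i$ returns $bY_i$ plus fresh standard Gaussian noise. Its acceptance probabilities for $\sigma=+1$ and $\sigma=-1$ differ by at most $4b^2T\sqrt{\ln(3m)/m}$.
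\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $T$ queries. The covariance of $Y$ is $I+\sigma F$, where $F=\left(\begin{smallmatrix}0&W^\top\\W&0\end{smallmatrix}\right)$. This is a valid covariance for every $\sigma\in[-1,1]$.

Let $\mathcal A(y)$ be the acceptance probability given $Y=y$. Let $i_t$ and $\xi_t$ be the index and the noise of query $t$, and put $Z_t=b\sum_{u\le t}\xi_u\mathbf e_{i_u}$. The density of the answers is a product of Gaussian densities with means $by_{i_t}$. Differentiating it shows that $\mathcal A$ is smooth with bounded derivatives, and that
\[
\partial_i\partial_j\mathcal A(y)=\EE_y[\mathbf 1_{\rm accept}\,Z_{T,i}Z_{T,j}]\qquad(i\ne j).
\]
Gaussian integration by parts gives $\frac{d}{d\sigma}\EE\mathcal A(Y)=\frac12\sum_{i,j}F_{ij}\EE\,\partial_i\partial_j\mathcal A(Y)$ on $(-1,1)$, and $\EE\mathcal A(Y)$ is continuous at the endpoints. Since $F$ has zero diagonal, the difference we want is at most $\sup_y\EE_y|Z_T^\top FZ_T|$.

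Fix $y$. The process $Z_t^\top FZ_t$ is a martingale with increments $2b\xi_t(FZ_{t-1})_{i_t}$. Each of the $2m$ coordinates of $FZ_t$ has conditionally Gaussian increments of variance at most $b^2/m$, so it is sub-Gaussian with variance proxy $v=b^2T/m$. By Jensen's inequality, $\exp(\EE_y\|FZ_t\|_\infty^2/(4v))\le2\sqrt2\,m\le3m$. Hence
\[
\EE_y(Z_T^\top FZ_T)^2\le4b^2T\cdot4v\ln(3m)=16b^4T^2\ln(3m)/m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fft}
Let $\delta>0$, $L=3\ell$, $r=\lceil9L^2/(\omega\delta^2)\rceil$ and $n=rLm$. There is a fixed $n\times(L-1)m$ matrix $K$, whose rows have $\ell_1$-norm below $1/2$, and a vector $f\in\RR^n$, which lists each coordinate of $Y$ in $r\ell$ fixed positions and is zero elsewhere, such that:
\begin{itemize}
\item if $\sigma=-1$, then $f=Ku$ for some $u$ with $\|u\|\le\delta\sqrt\omega\,\|f\|$;
\item if $\sigma=+1$, then some $g$ has $K^\top g=0$, $\|g\|^2=n\|z\|^2/m$ and $f\cdot g=\frac23\|g\|^2$.
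\end{itemize}
\end{lemma}

\begin{proof}
The matrix $W$ is a product of $\ell$ orthogonal matrices, each with two entries $\pm1/\sqrt2$ in every row and column. Let $U_\ell,\dots,U_{2\ell-1}$ be these factors, and let $U_j=I$ for all other $j<L$. Put $O_1=I$ and $O_{j+1}=U_jO_j$, so that $O_j=I$ for $j\le\ell$ and $O_j=W$ for $j\ge2\ell$. For $y=(y_1,\dots,y_L)\in(\RR^m)^L$, define
\[
K_0^\top y=(y_{j+1}-U_jy_j)_{j<L}.
\]
The rows of $K_0$ have $\ell_1$-norm at most $1+\sqrt2<3$. In the orthogonal coordinates $y_j=O_jz_j$, we have $\|K_0^\top y\|^2=\sum_j\|z_{j+1}-z_j\|^2$, the Laplacian form of a path. So $\ker K_0^\top$ consists of the constant sequences $(z_j)$, and the non-zero singular values of $K_0$ are at least $2\sin(\pi/(2L))\ge2/L$.

Let $f_0$ equal $z$ on the first $\ell$ layers, $0$ on the next $\ell$, and $\sigma Wz$ on the last $\ell$. Its coordinates $z_j$ are $z$, $0$ and $\sigma z$ respectively. If $\sigma=-1$, these sum to zero, so $f_0\perp\ker K_0^\top$. Then $f_0=K_0u_0$ with $\|u_0\|\le L\|f_0\|/2$. If $\sigma=+1$, then $g_0=(O_jz)_j$ lies in $\ker K_0^\top$, with $\|g_0\|^2=L\|z\|^2$ and $f_0\cdot g_0=2\ell\|z\|^2$.

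Obtain $K$, $f$ and $g$ by repeating each row of $K_0/6$, $f_0$ and $g_0$ exactly $r$ times. Then $u=6u_0$ satisfies $\|u\|\le3L\|f\|/\sqrt r\le\delta\sqrt\omega\|f\|$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:check}(ii) and~\ref{thm:expert}(ii)}

\paragraph{Common set-up.} Fix $\gamma$ and $\varepsilon$, put $\alpha=\varepsilon/2$ and $\delta=\varepsilon^2/8\le1/128$, and let $\ell\to\infty$. All estimates of random quantities below hold with probability $1-o(1)$. In particular, $\|f\|\le\sqrt n$ and $\|g\|^2=(1+o(1))n$ in Lemma~\ref{lem:fft}.

We use three blocks of $n$ decision states. Place $K$, $f$ and $g$ on the first block and extend them by zeros. Let $e$ and $e'$ be the indicator vectors of the second and third blocks. The matrix $C$ will be $K$ with at most one extra column, so $N\le10n$ and $|S|=\Theta(n)=\Theta(m\ell^3)$. Thus
\begin{equation}\label{eq:size}
\sqrt{m/\ln(3m)}=\Theta\big(|S|^{1/2}/\log^2|S|\big).
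\end{equation}
Write $|y|_C^2=y^\top(I+\omega CC^\top)^{-1}y$. The singular value decomposition and Cauchy--Schwarz give
\begin{equation}\label{eq:norm}
|y|_C\le\|y\|,\qquad|Cu|_C\le\frac{\|u\|}{\sqrt\omega},\qquad|y|_C\ge\frac{y\cdot v}{(\|v\|^2+\omega\|C^\top v\|^2)^{1/2}}\quad(v\neq0).
\end{equation}
In both constructions $C^\top e=0$. So if $y$ vanishes on the second block, Proposition~\ref{prop} gives $\arg(R_e,R_{\alpha e+y})=\arctan(|y|_C/(\alpha\sqrt n))$. This angle is at most $\varepsilon$ for $\sigma=-1$, and at least $\pi/2-\varepsilon$ for $\sigma=+1$, provided that
\begin{equation}\label{eq:goal}
|y|_C\le4\delta\sqrt n\ \text{ if }\sigma=-1,\qquad|y|_C\ge\sqrt n/2\ \text{ if }\sigma=+1 .
\end{equation}
Both rewards have projected norm at least $\alpha\sqrt{2n}\ge\alpha\sqrt N/3$.

\paragraph{Reward queries.} Take $C=K$, so that the environment is fixed. Choose a constant $\Lambda\ge1$ such that clipping a standard Gaussian to $[-\Lambda,\Lambda]$ has mean squared error at most $\delta^2$. On the first block, let $y_i$ be the clipped value of $f_i+\delta\xi_i$, where the $\xi_i$ are independent standard Gaussians. Set $y_i=0$ elsewhere. The rewards $R_1=R_e$ and $R_0=R_{\alpha e+y}/\Lambda$ are regular with $\kappa=\alpha/(3\Lambda)$.

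By the law of large numbers, applied to $z$ and to $Wz$, clipping moves $f$ by at most $\delta\sqrt n$. Clipping is $1$-Lipschitz and $\|\xi\|\le2\sqrt n$, so $\|y-f\|\le3\delta\sqrt n$. By Lemma~\ref{lem:fft} and \eqref{eq:norm}, $|f|_C\le\delta\sqrt n$ if $\sigma=-1$, and $|f|_C\ge\frac23\|g\|$ if $\sigma=+1$. This proves \eqref{eq:goal}.

The first query at any state can be answered from at most one query of Lemma~\ref{lem:fft} with $b=1/\delta$, and later queries at that state reveal nothing more. A correct algorithm separates the two values of $\sigma$ with advantage $0.8-o(1)$. Lemma~\ref{lem:fft} and \eqref{eq:size} now give Theorem~\ref{thm:expert}(ii).

\paragraph{Transition queries.} For a standard Gaussian $\xi$, let
\[
\psi(x)=\EE\operatorname{sign}(x+\xi)=\sqrt{2/\pi}\int_0^x\exp(-u^2/2)\,du,
\]
so that $|\sqrt{\pi/2}\,\psi(x)-x|\le|x|^3/6$. Put $\beta=\delta\sqrt{\omega n}$ and $b=\sqrt{2\pi}/\beta$. Take $C=[K,\ c]$, where
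\[
c_i=\tfrac12\psi\big(b(e'+f)_i\big).
\]
Give the last column the weights $q_{ih}=1/2$, and choose the other weights independently of $Y$. The rewards are $R_0=R_e$ and $R_1=R_{\alpha e+e'}$, which do not depend on $Y$. Write $\beta c=e'+f+\chi$. Then $|\chi_i|\le b^2|(e'+f)_i|^3/6$, so $\EE\|\chi\|^2=O(1/n)$ and $\|\chi\|=o(1)$.

If $\sigma=-1$, then \eqref{eq:norm} and Lemma~\ref{lem:fft} give
\[
|e'|_C\le|\beta c|_C+|f|_C+\|\chi\|\le2\delta\sqrt n+o(1).
\]
If $\sigma=+1$, let $v=e'-3ng/(2\|g\|^2)$. Then $K^\top v=0$, $v\cdot e'=n$, $v\cdot(e'+f)=0$ and $\|v\|^2=(13/4+o(1))n$. Hence $c\cdot v=\chi\cdot v/\beta=o(1)$, and \eqref{eq:norm} gives $|e'|_C\ge\sqrt n/2$. This proves \eqref{eq:goal} for $y=e'$.

Let $\pi_B$ have $x=e$ and be uniform at outcome states. Since $C^\top e=0$, the vector $d^{\pi_B}$ is a positive multiple of $R_e=MR_e$. Therefore $\slope(\pi_0,\pi_B)=\cos\arg(R_0,R_1)$. This step gains $(1-\gamma)\alpha/3$, which we take as $\kappa$. A solution to either problem in Theorem~\ref{thm:check}(ii) thus determines $\sigma$.

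It remains to simulate a transition query at $(s_i,a)$. With probability $1/2$, we sample from the known part of the row. Otherwise we return $o_h^+$ or $o_h^-$, according to the sign of $a\,(b(e'+f)_i+\xi)$ with fresh noise $\xi$. This has the correct law, and uses at most one query of Lemma~\ref{lem:fft}. Since $b^{-2}=\Theta(|S|)$, that lemma and \eqref{eq:size} give $T=\Omega(|S|^{3/2}/\log^2|S|)$. \qed

\end{document}
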